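# ON LATIN HYPERCUBE SAMPLING AND CONVERGENCE IN TOTAL VARIATION

Claude

*Autonomous unpublished manuscript*

Loh (1996) bounded the error of the normal approximation to a Latin hypercube mean, over convex sets and similar classes, by a dimension-dependent multiple of a third moment $\beta_3$. We prove three large-sample results for a fixed, square integrable, vector-valued integrand with nonsingular limiting covariance. First, under Prokhorov's absolute continuity condition and a Cramér condition on coordinate exchanges, the error over all Borel sets tends to zero and is at most $(0.1258\ldots+o(1))\beta_3$. The constant is optimal for every input dimension $d\ge2$ and every output dimension, and both conditions are automatic for weakly differentiable integrands. Second, if either condition fails, subtracting a suitable additive function from the integrand makes the error equal to 1. Third, under the same conditions, the error has the exact order of a truncated moment functional, up to an explicit additive term that measures the stratum variances.

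**1. Introduction.** Latin hypercube sampling, due to McKay, Beckman and Conover (1979), is a standard design for estimating the mean output of a computer code. It puts exactly one point in each of $n$ equal strata of every input variable. To construct it, fix $d\ge2$ and take mutually independent

1. uniform random permutations $\pi_1,\dots,\pi_d$ of $\{1,\dots,n\}$;
2. uniform random variables $U_{ik}$ on $[0,1]$, for $1\le i\le n$ and $1\le k\le d$.

The sample points $X(1),\dots,X(n)$ have coordinates $X_k(i)=(\pi_k(i)-U_{ik})/n$. If $X$ is uniform on $[0,1]^d$ and $f:[0,1]^d\to\mathbb R^p$ is Borel, then $\mu=Ef(X)$ is estimated by $\hat\mu_n=n^{-1}\sum_i f(X(i))$.

Let $f=\sum_{A\subseteq\{1,\dots,d\}}f_A$ be the analysis of variance decomposition, and put $f_{\rm rem}=\sum_{|A|\ge2}f_A$. We assume throughout that

$$E\|f(X)\|^2<\infty\quad\text{and}\quad M=Ef_{\rm rem}(X)f_{\rm rem}(X)'\ \text{ is nonsingular.}\tag{1}$$

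With $\Sigma_{\rm lhs}={\rm Cov}(\hat\mu_n)$, one has $n\Sigma_{\rm lhs}\to M$ [Stein (1987), Loh (1996)]. Hence $W=\Sigma_{\rm lhs}^{-1/2}(\hat\mu_n-\mu)$ is defined for large $n$. Owen (1992) proved asymptotic normality for bounded $f$. Theorem 2 of Loh (1996) states that, for large $n$, the error is at most $C_{d,p}\beta_3$ over classes of test functions such as indicators of convex sets. Here $\beta_3$ is a third moment, recalled in Section 2, and $C_{d,p}$ is unspecified.

Scalar Latin hypercube means were studied further by Rattanawong (2007) and by Rerkruthairat (2010), who obtained an explicit constant. The case $d=2$ belongs to the combinatorial central limit theorem. For that theorem, Bolthausen (1984), Bolthausen and Götze (1993) and Chen and Fang (2015) gave third-moment bounds, Frolov (2014) used truncated moments, and Schneller (1989) obtained Edgeworth expansions. For independent summands, Ling (2026) has removed the dimension factor from the convex set bound of Bentkus (2003); see also Zhilova (2026). None of these bounds covers arbitrary Borel sets.

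Our subject is the total variation distance

$$\tau_n=\tau_n(f)=\sup\{|P(W\in B)-\Phi_p(B)|:B\subseteq\mathbb R^p\text{ Borel}\}.$$

For i.i.d. sums with finite variance, Prokhorov (1952) showed that this distance tends to zero exactly when some partial sum has an absolutely continuous component. Sirazhdinov and Mamatov (1962) found its asymptotic size under a third moment, and Bally and Caramellino (2016) gave multivariate expansions. We know of no corresponding result for Latin hypercube sampling, where Prokhorov's criterion is in fact false (Example 1). The difficulty is that almost all the variance comes from the permutations, which are discrete. For Lipschitz $f$, the $U_{ik}$ move $W$ only by $O_P(n^{-1})$.

Section 2 shows that, under two smoothness conditions, Loh's bound holds for $\tau_n$ with an absolute constant, and it finds the best such constant (Theorem 1). Section 3 shows that the conditions are necessary if convergence is to hold for all integrands with the same $f_{\rm rem}$ (Theorem 2). It also shows that they follow from (1) when $f$ is weakly differentiable. Section 4 gives two-sided bounds (Theorem 3), including bounds for convex sets that need only (1). Four lemmas are proved in the Appendix. As in Loh's theorem, $f$ is fixed and the required sample size depends on $f$.

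Several tools are borrowed. We use the generator form of Stein's method [Barbour (1990), Götze (1991)], and we compare designs that differ in a few strata, in the spirit of Bolthausen (1984) and Loh (1996). Bounds on the characteristic function of a permutation statistic, related to those obtained here from exchanges, appear in van Zwet (1982) and Roos (2022). The leading term and its use for lower bounds follow the work of Hall (1982) and Hall and Barbour (1984) on independent summands.

In what follows, $Z$ has the standard $p$-variate normal law $\Phi_p$, with density $\phi$, and $\nu_n$ is the law of $W$. A prime denotes transposition, $\|\cdot\|$ the Euclidean norm and $\|\cdot\|_\infty$ the supremum norm. We write $\|\cdot\|_1$ both for the $L^1$ norm of a function and for the total variation norm of a signed measure. The positive constants $c,C$ may depend on $f$, $d$ and $p$, but not on $n$ or on test functions. All estimates are for sufficiently large $n$.

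**2. Rate of convergence in total variation.** Let $s(u)=\lceil nu\rceil$ be the stratum of $u$, and let $\Gamma_n=(n\Sigma_{\rm lhs})^{-1/2}$. Define

$$f_n(x)=f(x)-\mu-\sum_{k=1}^dE[f(X)-\mu\mid s(X_k)=s(x_k)],\qquad y(x)=n^{-1/2}\Gamma_nf_n(x),$$

and put $Y=y(X)$. Since each stratum is used once and the coordinates of $X$ are independent,

$$W=\sum_{i=1}^ny(X(i)),\qquad E[Y\mid s(X_k)]=0\quad\forall\,1\le k\le d.\tag{2}$$

Loh's third moment is $\beta_3=nE\|Y\|^3$.

Let $\tilde X$ be an independent copy of $X$. Let $D_k$ be $f(X)+f(\tilde X)$ minus the value of this sum after the $k$th coordinates of $X$ and $\tilde X$ have been exchanged. Put $D=D_K$, where $K$ is independent and uniform on $\{1,\dots,d\}$. The vector $D$ is symmetric, with characteristic function $\chi(t)=E\cos(t'D)$. Our conditions are the following.

**(P)** For some $q\ge1$, the sum of $q$ independent copies of $f(X)$ has a nonzero absolutely continuous component.

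**(C)** $\limsup_{\|t\|\to\infty}\chi(t)<1$.

Only the $f_A$ with $k\in A$ and $|A|\ge2$ contribute to $D_k$, and their values at the four points are orthogonal. Therefore

$$EDD'=\frac4d\sum_{|A|\ge2}|A|\,Ef_A(X)f_A(X)'\ \ge\ \frac8dM\tag{3}$$

in the positive semidefinite order. Finally set $V=M^{-1/2}f_{\rm rem}(X)$ and

$$c_0=\frac{E|Z_1^3-3Z_1|}{12}=\frac{1+4e^{-3/2}}{6\sqrt{2\pi}}=0.1258\ldots,\qquad \gamma_n=nE\min\{c_0\|Y\|^3,\tfrac12\|Y\|^2\}.$$

THEOREM 1. (a) *Under* (1), (P) *and* (C), *we have $\gamma_n\to0$ and*

$$\tau_n\le(1+o(1))\gamma_n\le(c_0+o(1))\beta_3.\tag{4}$$

(b) *If in addition $E\|f(X)\|^3<\infty$, then*

$$\lim_{n\to\infty}\sqrt n\,\tau_n=\tfrac1{12}E|Q(Z)|,\qquad\text{where}\quad Q(z)=E[(V'z)^3-3\|V\|^2V'z].$$

(c) *For every $d\ge2$, $p\ge1$ and $\varepsilon>0$, some infinitely differentiable $f$ satisfying* (1), (P) *and* (C) *has $\lim\tau_n/\beta_3>c_0-\varepsilon$.*

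Together with Proposition 2 in Section 3, this gives the following.

COROLLARY 1. *Suppose that* (1) *holds and that $f$ has locally integrable weak first derivatives on $(0,1)^d$. Then $\tau_n\to0$, and $\tau_n\le0.126\,\beta_3$ for all large $n$.*

REMARK. The supremum of $|Eg(W)-Eg(Z)|$ over Borel $g$ with $|g|\le1$ is $2\tau_n$. Thus, under (1), (P) and (C), Loh's inequality holds for all such $g$ with $C_{d,p}=0.252$. The number $c_0$ is the one that arises for real i.i.d. summands in Sirazhdinov and Mamatov (1962).

The proof identifies the leading term of $\nu_n-\Phi_p$, and this requires some preparation. Put

$$\sigma_{kj}^2=E[\|Y\|^2\mid s(X_k)=j],\qquad \lambda_n=\sum_{k=1}^d\sum_{j=1}^n\sigma_{kj}^4,$$

$$\delta_n=nE\min\{\|Y\|^2,\|Y\|^4\}+n\sup_{\|\xi\|=1}\big|E(\xi'Y)^3I\{\|Y\|\le1\}\big|.$$

LEMMA 1. *Under* (1), *$\Gamma_n\to M^{-1/2}$ and $nEYY'=I_p+O(n^{-1})$. Also $\sqrt nY\to V$ in $L^2$, and in $L^3$ if $E\|f(X)\|^3<\infty$. Moreover $\gamma_n\to0$ and*

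$$c/n\le\lambda_n\le C\delta_n,\qquad\delta_n\le C\gamma_n,\qquad\lambda_n=o(\gamma_n).$$

A *pattern* $S=(S_1,\dots,S_d)$ consists of subsets of $\{1,\dots,n\}$ of a common size $|S|\le4$. An *$S$-design* is a Latin hypercube sample of $n-|S|$ points on the remaining strata: each $\pi_k$ is now a uniform bijection onto $\{1,\dots,n\}\setminus S_k$. Let $W_S$ be the sum of $y$ over an $S$-design. For a Schwartz function $F$, write

$$G_S(u)=EF(u+W_S),\qquad G(u)=EF(u+W),\qquad [F]=\max_{|S|\le4}\ \max_{1\le|\alpha|\le3}\|\partial^\alpha G_S\|_\infty.$$

Let $T=b\sqrt n$, with $b$ fixed by the next lemma. Let $\mathscr B$ be the class of real Schwartz functions whose Fourier transforms vanish for $\|t\|>T$. Fix a real even Schwartz function $\kappa$ with $\hat\kappa(t)=1$ for $\|t\|\le1$ and $\hat\kappa(t)=0$ for $\|t\|\ge2$, and write $\kappa_T(x)=T^p\kappa(Tx)$.

LEMMA 2. *Under* (1), *there is $b>0$ such that $\|\partial^\alpha G_S\|_\infty\le C_\alpha\|F\|_\infty$ for all $F\in\mathscr B$, all patterns $S$ and all multi-indices $\alpha$.*

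LEMMA 3. *Under* (1), (P) *and* (C), *$\|\nu_n-\nu_n*\kappa_{T/2}\|_1\le Cn^{-2}$.*

LEMMA 4. *Under* (1), *every Schwartz function $F$ satisfies*

$$\big\|E[WF(W)]-nE[Y\{G(Y)-G(0)\}]\big\|\le C\lambda_n[F].$$

The proofs of these lemmas are in the Appendix. Define the leading term $\ell_n$ and the remainder $R_n$ by

$$\ell_n(x)=nE\big[\phi(x-Y)-\phi(x)+Y'\nabla\phi(x)-\tfrac12Y'\nabla^2\phi(x)Y\big],$$

$$R_n(dx)=\nu_n(dx)-\{\phi(x)+\ell_n(x)\}\,dx.$$

For a function $H$ with bounded derivatives, also put

$$L(H)=nE\big[Y'\{\nabla H(Y)-\nabla H(0)-\nabla^2H(0)Y\}\big].$$

By polarization, each truncated third moment $nEY_iY_jY_lI\{\|Y\|\le1\}$ is $O(\delta_n)$. Taylor's formula, with a second-order remainder on $\{\|Y\|>1\}$ and a fourth-order remainder on $\{\|Y\|\le1\}$, therefore gives

$$\|\partial^\alpha\ell_n\|_1\le C_\alpha\delta_n,\qquad|L(H)|\le C\delta_n\max_{2\le|\alpha|\le4}\|\partial^\alpha H\|_\infty.\tag{5}$$

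PROPOSITION 1. (a) *Under* (1), *$\|R_n*\psi\|_1\le C(\delta_n^2+\lambda_n)\|\psi\|_1$ for all $\psi\in\mathscr B$.*

(b) *Under* (1), (P) *and* (C), *$\|R_n\|_1\le C(\delta_n^2+\lambda_n)$.*

PROOF. (a) If $g$ is bounded, Borel and compactly supported, then $\int g(\cdot+z)\psi(z)\,dz$ lies in $\mathscr B$. So it is enough to prove that

$$\Big|\int h\,dR_n\Big|\le C(\delta_n^2+\lambda_n)\qquad\forall\,h\in\mathscr B\text{ with }\|h\|_\infty\le1.\tag{6}$$

For a Schwartz function $h$ and $0<\theta<1$, put

$$h_\theta(w)=Eh(\theta w+\sqrt{1-\theta^2}Z),\qquad\omega(\theta)=\theta/\sqrt{1-\theta^2}.$$

Note that $\int_0^1\omega(\theta)\,d\theta/\theta<\infty$. Differentiation in $\theta$ and Gaussian integration by parts give

$$Eh(W)-Eh(Z)=\int_0^1E\big[W'\nabla h_\theta(W)-{\rm tr}\,\nabla^2h_\theta(W)\big]\frac{d\theta}\theta.\tag{7}$$

First take $h=\partial^\alpha F$, where $F\in\mathscr B$, $\|F\|_\infty\le1$ and $|\alpha|\le3$. We claim that

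$$[\partial_ih_\theta]\le C\omega(\theta)\qquad\forall\,1\le i\le p.\tag{8}$$

For $\theta\ge1/2$, write $\partial_ih_\theta=\theta^{-|\alpha|}\partial^\alpha\partial_iF_\theta$ and apply Lemma 2 to $\partial_iF_\theta$, which lies in $\mathscr B$ and is bounded by $\omega(\theta)$. For $\theta<1/2$, moving all derivatives onto the Gaussian density gives $\|\partial_ih_\theta\|_\infty\le C\theta$, and Lemma 2 applies to $\partial_ih_\theta\in\mathscr B$ itself. This proves (8).

Put $H^W_\theta(u)=Eh_\theta(u+W)$ and $H^Z_\theta(u)=Eh_\theta(u+Z)$. In (7), apply Lemma 4 to each $\partial_ih_\theta$, and replace $I_p$ in the trace by $nEYY'$. By (8) and Lemma 1,

$$Eh(W)-Eh(Z)=\int_0^1L(H^W_\theta)\frac{d\theta}\theta+O(\lambda_n).\tag{9}$$

By (5) and (8), the right-hand side is $O(\delta_n)$. We have thus shown that

$$|E\partial^\alpha F(W)-E\partial^\alpha F(Z)|\le C\delta_n\|F\|_\infty\qquad\forall\,F\in\mathscr B,\ |\alpha|\le3.\tag{10}$$

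Now let $h$ be as in (6), and apply (10) to $F=\partial_ih_\theta(u+\cdot)$. It follows that the derivatives of $H_\theta^W-H_\theta^Z$ of orders 2 to 4 are bounded by $C\delta_n\omega(\theta)$. By (5), replacing $H_\theta^W$ by $H_\theta^Z$ in (9) costs $O(\delta_n^2)$. Finally $H^Z_\theta(u)=H(\theta u)$, where $H(v)=Eh(Z+v)$, and so

$$\int_0^1L(H_\theta^Z)\frac{d\theta}\theta=nE\big[H(Y)-H(0)-Y'\nabla H(0)-\tfrac12Y'\nabla^2H(0)Y\big]=\int h\ell_n\,dx.\tag{11}$$

This proves (6).

(b) The kernel $\kappa$ is even and has integral 1. By (5), the second derivatives of $\phi+\ell_n$ are bounded in $L^1$. Hence convolution with $\kappa_{T/2}$ changes $\phi+\ell_n$ by $O(T^{-2})$ in $L^1$. With Lemma 3, this gives $\|R_n-R_n*\kappa_{T/2}\|_1\le C/n\le C\lambda_n$. Now apply (a) with $\psi=\kappa_{T/2}$. □

PROOF OF THEOREM 1. (a) For a Borel set $B$, let $H(v)=P(Z+v\in B)$. The second and third derivatives of $H$ in a unit direction $\xi$ are the expectations of $I\{Z+v\in B\}$ times $(\xi'Z)^2-1$ and $(\xi'Z)^3-3\xi'Z$, respectively. These polynomials have mean zero. The derivatives are therefore bounded in absolute value by

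$$\tfrac12E|Z_1^2-1|=\sqrt{2/(\pi e)}<\tfrac12\qquad\text{and}\qquad\tfrac12E|Z_1^3-3Z_1|=6c_0.$$

The last identity in (11) holds for every bounded Borel $h$, so Taylor's formula gives $|\int_B\ell_n\,dx|\le\gamma_n$. By Lemma 1, $\delta_n^2+\lambda_n=o(\gamma_n)$. Thus (4) follows from Proposition 1(b).

(b) Here $\gamma_n=O(n^{-1/2})$, so $\tau_n=\frac12\|\ell_n\|_1+o(n^{-1/2})$. Write $V_n=\sqrt nY$ and $\partial_v=v'\nabla$. Then

$$\sqrt n\,\ell_n(x)=-\frac12E\int_0^1(1-r)^2\,\partial_{V_n}^3\phi(x-rY)\,dr.$$

The variable $\sup_{0\le r\le1}\|\partial^3_{V_n}\phi(\cdot-rY)-\partial_V^3\phi\|_1$ tends to zero in probability. It is bounded by $C(\|V_n\|^3+\|V\|^3)$, which is uniformly integrable by Lemma 1. Hence $\sqrt n\,\ell_n\to-\frac16E\partial_V^3\phi=\frac16Q\phi$ in $L^1$.

(c) Let $a_1,\dots,a_p$ be smooth functions on $[0,1]$ with disjoint supports, $\int a_j=0$ and $\int a_j^2=1$. Let the $j$th component of $f(x)$ be $a_j(x_1)a_j(x_2)$. Then $f_{\rm rem}=f$ and $M=I_p$, and (P) and (C) hold by Proposition 2 below. Moreover

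$$Q(z)=\sum_j\Big(\int a_j^3\Big)^2(z_j^3-3z_j),\qquad\sqrt n\,\beta_3\to\sum_j\Big(\int|a_j|^3\Big)^2.$$

By (b) and Jensen's inequality conditionally on $Z_1$,

$$\lim\frac{\tau_n}{\beta_3}\ge c_0\,\frac{(\int a_1^3)^2}{\sum_j(\int|a_j|^3)^2}.$$

Keep $a_2,\dots,a_p$ fixed, with supports in $(1/2,1)$. Take $a_1(u)$ proportional to $\eta^{-1}g(u/\eta)-g(u)$, where $g$ is a smooth probability density supported in $(1/4,1/2)$. As $\eta\to0$, we have $\int a_1^3\sim\int|a_1|^3\to\infty$, so the last fraction tends to 1. □

**3. The smoothness conditions.** Call $a$ *additive* if $a(x)=\sum_ka_k(x_k)$ with square integrable $a_k$. Replacing $f$ by $f-a$ changes none of $f_{\rm rem}$, $M$ and $D$. All the integrands $f-a$ therefore share one limit law, and it is natural to treat them together. The next theorem is the counterpart of Prokhorov's criterion in this setting.

THEOREM 2. *Assume* (1).

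(a) *If $f$ violates* (P), *then $\tau_n(f)=1$ whenever $W$ is defined.*

(b) *If $f$ violates* (C), *then $f-a$ violates* (P) *for some additive $a$.*

(c) *We have $\tau_n(f-a)\to0$ for every additive $a$ if and only if $f-a$ satisfies* (P) *for every additive $a$. In that case* (4) *holds for every $f-a$.*

PROOF. (a) The law of $(X(1),\dots,X(n))$ is absolutely continuous with respect to that of $n$ independent uniform points. If (P) fails, $W$ is therefore concentrated on a Lebesgue null set.

(b) Choose $t_j$ with $\|t_j\|\to\infty$ and $1-\chi(t_j)\le4^{-j}$. Then $E|e^{it_j'D_k}-1|\le\sqrt{2d}\,2^{-j}$ for each $k$.

For $x,u,w\in[0,1]^d$, let $x^{(k)}=(x_1,\dots,x_k,u_{k+1},\dots,u_d)$, and let $w[k,z]$ be $w$ with its $k$th coordinate replaced by $z$. Put

$$a(x)=f(u)+\sum_{k=1}^d\{f(w[k,x_k])-f(w[k,u_k])\}.$$

Telescoping gives

$$f(x)-a(x)=\sum_{k=1}^d\big\{f(x^{(k)})+f(w[k,u_k])-f(x^{(k-1)})-f(w[k,x_k])\big\}.$$

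Let $x,u,w$ be independent and uniform. Then $x^{(k)}$ and $w[k,u_k]$ are independent and uniform, so the $k$th term has the law of $D_k$. Hence

$$\sum_jE\big|e^{it_j'\{f(x)-a(x)\}}-1\big|<\infty.$$

By Fubini's theorem we may fix $u,w$ so that the summands of $a$ are square integrable and the characteristic function of $(f-a)(X)$ tends to 1 along $(t_j)$. Each of its powers then tends to 1 as well. By the Riemann–Lebesgue lemma, $f-a$ violates (P).

(c) Necessity follows from (a). Conversely, if every $f-a$ satisfies (P), then (C) holds by (b), and Theorem 1 applies to every $f-a$. □

We do not claim that (C) is necessary for an individual $f$. It cannot, however, be dropped from Theorem 1.

EXAMPLE 1. Let $f(x)=I\{x_1\le\frac12,\ x_2\le\frac12\}+x_1$. Then $f(X)$ has a bounded density and $M=1/16$. The sum $n\hat\mu_n$ is an integer plus $\sum_iX_1(i)$, which has mean $n/2$ and variance $1/(12n)$. So, with probability tending to 1, $n\hat\mu_n$ lies within $n^{-1/4}$ of $n/2+\mathbb Z$. A normal law with variance of order $n$ gives this set probability $O(n^{-1/4})$. Thus $\tau_n\to1$, although under simple random sampling the distance tends to zero.

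Both conditions hold as soon as $f$ is weakly differentiable and nonadditive on some part of the cube.

PROPOSITION 2. *Suppose that $f$ is square integrable and has locally integrable weak first derivatives on an open box $B\subseteq[0,1]^d$. Suppose also that there is no $\xi\ne0$ for which $\xi'f$ is almost everywhere additive on $B$. Then* (P) *and* (C) *hold.*

For $B=(0,1)^d$, the second hypothesis says exactly that $M$ is nonsingular.

PROOF. We use the familiar Jacobian criterion for absolute continuity. Let $g_1,\dots,g_m$ be weakly differentiable maps from a bounded open box into $\mathbb R^p$, and suppose that no $\xi\ne0$ makes all the $\xi'g_k$ almost everywhere constant. Let $K_1,\dots,K_p$ be uniform indices and $U_1,\dots,U_p$ uniform points of the box, all independent.

For any proper subspace of $\mathbb R^p$, the Jacobian matrix of $g_{K_j}$ at $U_j$ has a column outside that subspace with positive probability. By successive conditioning, the columns of the $p$ matrices span $\mathbb R^p$ with positive probability. Thus some map $(u_1,\dots,u_p)\mapsto\sum_jg_{k_j}(u_j)$ has a derivative of rank $p$ on a set of positive measure.

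Outside a set of arbitrarily small measure, this map and its derivative agree with those of a $C^1$ map [Evans and Gariepy (1992), Section 6.6]. Near a point of full rank, a $C^1$ map is a projection in suitable $C^1$ coordinates. Consequently $\sum_jg_{K_j}(U_j)$ has a nonzero absolutely continuous component.

Applied to the single map $f$ on $B$, this gives (P). Next apply it to $D_1,\dots,D_d$, viewed as maps on $B\times B$. If $\xi'D_k$ is almost everywhere constant, the constant is zero by symmetry. If this holds for all $k$, then (3), applied on $B$, shows that $\xi'f$ is additive there, and so $\xi=0$. Hence the sum of $p$ independent copies of $D$ has a nonzero absolutely continuous component. The Riemann–Lebesgue lemma now gives (C). □

**4. Lower bounds and the exact rate.** Let $\Delta_n$ be the supremum of $|P(W\in B)-\Phi_p(B)|$ over convex Borel sets $B$. The functional $\delta_n$ is at most $2\beta_3$, and it tends to zero even when $\beta_3=\infty$. Up to the term $\lambda_n$, it also bounds the error from below.

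THEOREM 3. (a) *Under* (1) *alone, for all large $n$,*

$$c\,\delta_n-\lambda_n\le\Delta_n\le C(\delta_n+n^{-1/2}).$$

(b) *Under* (1), (P) *and* (C), *for all large $n$,*

$$c\,\delta_n\le\Delta_n+\lambda_n\le\tau_n+\lambda_n\le C\delta_n.$$

REMARK. Suppose that each $E[\|f(X)\|^2\mid X_k]$ lies in $L^r$, where $1<r\le2$. Jensen's inequality gives $\sum_j\sigma_{kj}^{2r}\le Cn^{1-r}$, and hence $\lambda_n\le Cn^{2/r-2}$. For $r=4/3$, part (a) shows that $\Delta_n+n^{-1/2}$ has the exact order $\delta_n+n^{-1/2}$. For $r=2$, and under (P) and (C), part (b) shows that $\tau_n+n^{-1}$ has the exact order $\delta_n$.

PROOF OF THEOREM 3. We begin with the lower bound. For a unit vector $\xi$, let $g(x)$ be $e^{-(\xi'x)^2/2}$ or $(\xi'x)e^{-(\xi'x)^2/2}$. These are functions of bounded variation in $\xi'x$, so $|Eg(W)-Eg(Z)|\le C\Delta_n$.

Also $\|g-g*\kappa_{T/2}\|_\infty\le C/n$ and $\|R_n\|_1\le C$. Proposition 1(a) therefore gives $|\int g\,dR_n|\le C(\delta_n^2+\lambda_n)$. Evaluate $\int g\ell_n\,dx$ by the last identity in (11). With $U=\xi'Y$ and $\eta_n=\Delta_n+\delta_n^2+\lambda_n$, we obtain, uniformly in $\xi$,

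$$nE[e^{-U^2/4}-1+U^2/4]\le C\eta_n,\qquad n\big|E[U(e^{-U^2/4}-1)]\big|\le C\eta_n.\tag{12}$$

The first integrand is at least $c\min\{U^2,U^4\}$. Summing over the coordinate directions gives $nE\min\{\|Y\|^2,\|Y\|^4\}\le C\eta_n$. Moreover

$$\big|U(e^{-U^2/4}-1)+\tfrac14U^3I\{\|Y\|\le1\}\big|\le\min\{\|Y\|^2,\|Y\|^4\},$$

so the second inequality in (12) controls the other part of $\delta_n$. Thus $\delta_n\le C\eta_n$. Since $\delta_n\to0$, the term $\delta_n^2$ can be absorbed, which proves the lower bound.

The upper bound in (a) uses the standard smoothing argument. Fix a Schwartz probability density $\psi$ whose Fourier transform is supported in the unit ball, and let $\psi_T(x)=T^p\psi(Tx)$. Choose $\varepsilon=O(T^{-1})$ so that $\psi_T$ gives mass $3/4$ to $\{\|z\|\le\varepsilon\}$. With $m=\nu_n-\Phi_p$, Proposition 1(a), (5) and Lemma 1 give $\|m*\psi_T\|_1\le C\delta_n$.

For a convex Borel set $B$, consider the convex sets

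$$B^+=\{x:{\rm dist}(x,B)\le\varepsilon\},\qquad B^-=\{x:{\rm dist}(x,B^c)>\varepsilon\}.$$

The $2\varepsilon$-neighborhood of the boundary of $B$ has Gaussian measure at most $C\varepsilon$, uniformly in $B$ [Bhattacharya and Ranga Rao (1976), Corollary 3.2]. Hence $\pm m(B^\pm-z)\ge\pm m(B)-C\varepsilon$ for $\|z\|\le\varepsilon$, and

$$C\delta_n\ge\pm(m*\psi_T)(B^\pm)\ge\tfrac34\{\pm m(B)-C\varepsilon\}-\tfrac14\Delta_n.$$

Taking the supremum over $B$ and the sign proves (a). The remaining bound in (b) follows from Proposition 1(b), (5) and Lemma 1. □

The term $\lambda_n$ plays the role of the sum of squared variances in Hall and Barbour (1984). It cannot be removed from part (a), or replaced there by $n^{-1/2}$.

EXAMPLE 2. Let $d=2$ and $p=1$. Choose $m_j>0$ with $\sum_jm_j=1$ and $r_j=\sum_{i>j}m_i=o(m_j^6)$, and choose powers of two $4\le n_1<n_2<\cdots$. Let $a$ equal $(n_jm_j/2)^{1/2}$ on $(2/n_j,3/n_j]$, the negative of this on $(3/n_j,4/n_j]$, and zero elsewhere. For $f(x)=a(x_1)\Phi_1^{-1}(x_2)$ we have $f_n=f$ and $M=1$. Take $n=n_j$. All constants in this example are absolute.

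The third and fourth strata of $x_1$ alone give $\delta_n\ge cm_j^2$. By (13) in the Appendix, deleting the pieces of $a$ with index above $j$ changes $\sqrt n\hat\mu_n$ by $O(r_j^{1/2})$ in $L^2$. What remains of $a$ is constant on strata and has mean zero.

Next replace $\Phi_1^{-1}(X_2(i))$ by the $\pi_2(i)$th order statistic of an independent standard normal sample of size $n$. The resulting sum is exactly $N(0,1-r_j)$. By the variance formula for a linear permutation statistic, this replacement has mean square effect at most $2w_n^2$. Here $w_n^2\to0$ is the expected squared $L^2$ distance between $\Phi_1^{-1}$ and the empirical quantile function.

Since $\Gamma_n=1+O(n^{-1})$, Chebyshev's inequality gives $\Delta_n\le C(r_j^{1/2}+w_n+n^{-1})^{2/3}$. If the $n_j$ grow fast enough, then $\Delta_n+n^{-1/2}=o(\delta_n)$ along $(n_j)$.

## APPENDIX

PROOF OF LEMMA 1. Averaging over strata is a contraction on $L^q[0,1]$ and converges strongly to the identity for $1\le q<\infty$. So $f_n\to f_{\rm rem}$ in $L^q$ whenever $f\in L^q$.

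Let $\bar f$ be the average of $f_n$ over the $n^d$ cells. Its components $\bar f_A$ vanish for $|A|\le1$. Given the strata of $X(1)$, those of $X(2)$ are independent and uniform on the remaining values. Averaging a centered function of one stratum over the other $n-1$ strata multiplies it by $-1/(n-1)$. Therefore

$$n\Sigma_{\rm lhs}=Ef_n(X)f_n(X)'+(n-1)\sum_{|A|\ge2}\Big(\frac{-1}{n-1}\Big)^{|A|}E\bar f_A(X)\bar f_A(X)'.\tag{13}$$

The last term has norm at most $E\|f_n(X)\|^2/(n-1)$. The assertions about $\Gamma_n$, $nEYY'$ and $\sqrt nY$ follow.

In particular $n\|Y\|^2$ is uniformly integrable. This gives $\gamma_n\to0$. Since $\sigma_{kj}^2=E[n\|Y\|^2I\{s(X_k)=j\}]$, it also gives $\sigma_*=\max_{k,j}\sigma_{kj}\to0$. Next,

$$\sum_{j=1}^n\sigma_{kj}^2=nE\|Y\|^2\to p,\tag{14}$$

so $\lambda_n\ge c/n$. Clearly $\delta_n\le2nE\min\{\|Y\|^2,\|Y\|^3\}\le C\gamma_n$.

Finally, split $\sigma_{kj}^2=u+w$ according to whether $\|Y\|\le1$ or $\|Y\|>1$, and let $E_{kj}$ denote expectation given $s(X_k)=j$. Then $w^2\le\sigma_*^2w$, and Jensen's inequality gives both

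$$u^2\le E_{kj}\|Y\|^4I\{\|Y\|\le1\}\qquad\text{and}\qquad u^2\le\sigma_*E_{kj}\|Y\|^3I\{\|Y\|\le1\}.$$

Summing $\sigma_{kj}^4\le2u^2+2w^2$ over $k$ and $j$ yields $\lambda_n\le C\delta_n$ and $\lambda_n\le C\sigma_*\gamma_n$. □

Two devices are common to the next two proofs. Let $m=\lfloor\eta n\rfloor$, where $\eta>0$ is a small constant that may be chosen differently in each proof.

*Domination.* Let $q\ge1$ and $\eta<1/(4q)$. Any $qm$ specified points of an $S$-design have a joint Lebesgue density bounded by

$$\prod_{i=0}^{qm-1}\Big(\frac n{n-|S|-i}\Big)^d\le\exp\{2dqm(qm+4)/n\}\le e^{4dq^2\eta m}.\tag{15}$$

*Exchanges.* Specify $m$ disjoint pairs of points of an $S$-design. Let $K_j$ be uniform on $\{1,\dots,d\}$ and let $\epsilon_j$ be fair signs, all independent of each other and of the design. Whenever $\epsilon_j=-1$, exchange the $K_j$th coordinates of the $j$th pair. The $d$ coordinate sequences of the design are independent and each is exchangeable, so the result is again an $S$-design.

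Let $D^{(j)}$ be the difference $D_{K_j}$ evaluated at the original $j$th pair. Additive functions are unaffected by exchanges, so the sum of $y$ over the new design is

$$\Big(W_S-\sum_{j=1}^mv_j\Big)+\sum_{j=1}^m\epsilon_jv_j,\qquad v_j=\frac{\Gamma_nD^{(j)}}{2\sqrt n}.\tag{16}$$

By (15) with $q=2$, the joint law of the $D^{(j)}$ is at most $e^{16d\eta m}$ times the law of $m$ independent copies of $D$.

PROOF OF LEMMA 2. By (3), there is $r_0$ such that $M_0=EDD'I\{\|D\|\le r_0\}$ is positive definite. Let $J=\{j\le m:\|D^{(j)}\|\le r_0\}$, and let $\mathscr E$ be the event that

$$\sum_{j\in J}D^{(j)}D^{(j)\prime}\ge mM_0/2.$$

For independent copies of $D$, Hoeffding's inequality, applied to each matrix entry, bounds the probability of $\mathscr E^c$ by $Ce^{-c_1m}$, where $c_1$ does not depend on $\eta$. Choosing $16d\eta\le c_1/2$, we get $P(\mathscr E^c)\le Ce^{-cn}$ for every $S$-design.

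Choose $b$ so small that $|t'v_j|\le1$ whenever $j\in J$ and $\|t\|\le2T$. Condition on everything except the signs $\epsilon_j$, $j\in J$. The conditional law of (16) is a translate of a symmetric law $\nu$ with $\hat\nu(t)=\prod_{j\in J}\cos(t'v_j)$.

On $\mathscr E$ we have $\sum_Jv_jv_j'\ge cI_p$ and $\sum_J\|v_j\|^2\le C$. Hence $0<\hat\nu(t)\le e^{-c\|t\|^2}$ for $\|t\|\le2T$. In the same range, the first derivatives of $\log\hat\nu$ are $O(\|t\|)$, and its derivatives of each higher order are bounded.

It follows that $t^\alpha\hat\kappa(t/T)\hat\nu(t)$ and its derivatives up to order $p+1$ have $L^1$ norms at most $C_\alpha$. By Fourier inversion,

$$|(\partial^\alpha\kappa_T*\nu)(x)|\le C_\alpha(1+\|x\|)^{-p-1}\qquad\text{on }\mathscr E.$$

Off $\mathscr E$ we use $\|\partial^\alpha\kappa_T*\nu\|_1\le C_\alpha T^{|\alpha|}$. Since $F=F*\kappa_T$ for $F\in\mathscr B$,

$$\|\partial^\alpha G_S\|_\infty\le\|F\|_\infty E\|\partial^\alpha\kappa_T*\nu\|_1\le C_\alpha(1+T^{|\alpha|}e^{-cn})\|F\|_\infty.\qquad\square$$

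PROOF OF LEMMA 3. If $\chi(t)=1$ for some $t\ne0$, then $\chi=1$ at every integer multiple of $t$, contrary to (C). So continuity and (C) give $\sup_{\|t\|\ge\varepsilon}\chi(t)<1$ for each $\varepsilon>0$. Hence there is $\chi_0<1$, not depending on $n$ or $\eta$, such that $\chi(n^{-1/2}\Gamma_nt)\le\chi_0$ for $\|t\|\ge T/2$. For small $\eta$, domination gives

$$E\prod_{j=1}^m\cos^2(t'v_j)\le e^{16d\eta m}\Big(\frac{1+\chi_0}2\Big)^m\le Ce^{-cn}\qquad\forall\,\|t\|\ge T/2.\tag{17}$$

By (P), there is a Borel set $\Lambda\subseteq([0,1]^d)^q$ of volume $|\Lambda|>0$ such that the image of Lebesgue measure on $\Lambda$ under $(x^1,\dots,x^q)\mapsto\sum_if(x^i)$ has a bounded density. To obtain it, take the preimage of a set of positive probability on which the law of the sum has no singular part and has bounded density.

Divide the first $qm$ points of the sample into $m$ blocks of size $q$, and use the next $2m$ points for the exchanges. Let $\nu^l$ be the law of $W$ restricted to the event that block $l$ is the first block lying in $\Lambda$, and put $\nu^*=\sum_{l\le m}\nu^l$. By (15), for small $\eta$,

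$$\|\nu_n-\nu^*\|_1\le e^{4dq^2\eta m}(1-|\Lambda|)^m\le Ce^{-cn}.\tag{18}$$

The exchanges leave the blocks unchanged, so we may compute $\nu^l$ from (16). Condition on the $K_j$, on the original points outside block $l$, and on the strata of block $l$. That block is then uniform on a cube $\Xi$ of volume $n^{-dq}$ and is independent of the signs. Thus

$$|\hat\nu^l(t)|\le E\Big[|g_\Xi(t)|\prod_{j=1}^m|\cos(t'v_j)|\Big],\qquad g_\Xi(t)=n^{dq}\int_{\Xi\cap\Lambda}\exp\Big\{it'\sum_{r=1}^qy(x^r)\Big\}dx.$$

On $\Xi$, the sum $\sum_ry(x^r)$ differs from $n^{-1/2}\Gamma_n\sum_rf(x^r)$ by a constant. So $g_\Xi$ is the Fourier transform of a subprobability density bounded by $Cn^{dq+p/2}$. Plancherel's theorem gives $\int|g_\Xi|^2dt\le Cn^{dq+p/2}$. By the Cauchy–Schwarz inequality and (17),

$$\int_{\|t\|\ge T/2}|\hat\nu^l(t)|^2dt\le Cn^{dq+p/2}e^{-cn}.$$

The Fourier transform of $\nu^*-\nu^**\kappa_{T/2}$ vanishes for $\|t\|\le T/2$ and is at most $C\sum_l|\hat\nu^l|$ in modulus elsewhere. This signed measure therefore has a density with $L^2$ norm at most $Ce^{-cn}$. Its variation on $\{\|x\|\le n\}$ is at most $Cn^{p/2}e^{-cn}$. Its variation outside this ball is at most $Cn^{-2}$, because $E\|W\|^2=p$ and $\int\|x\|^2|\kappa(x)|dx<\infty$. Together with (18), this proves the lemma. □

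PROOF OF LEMMA 4. By homogeneity we may assume that $[F]\le1$.

*Step 1: moving one deleted stratum.* Call patterns $S^1,S^2$ *neighbors* if they agree except in one coordinate $k$, where $S^1_k\setminus S^2_k=\{a_1\}$ and $S^2_k\setminus S_k^1=\{a_2\}$. Suppose that $|S^1|\le3$.

Let $\zeta=(\zeta_l)_{l\ne k}$ be uniform subject to $s(\zeta_l)\notin S^1_l$ for all $l\neq k$. For $i=1,2$, complete $\zeta$ to a point $\zeta^i$ by adding an independent $k$th coordinate that is uniform on stratum $a_i$. Let $S(\zeta)$ be the pattern with sets $S^1_k\cup S^2_k$ and $S_l^1\cup\{s(\zeta_l)\}$, $l\ne k$.

In an $S^1$-design, the point whose $k$th coordinate lies in stratum $a_2$ is distributed as $\zeta^2$. Given this point, the others form an $S(\zeta)$-design. The same holds with the indices 1 and 2 interchanged. Hence

$$G_{S^1}(u)-G_{S^2}(u)=E\big[G_{S(\zeta)}(u+y(\zeta^2))-G_{S(\zeta)}(u+y(\zeta^1))\big].\tag{19}$$

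The law of $\zeta^i$ is that of $X$ given $s(X_k)=a_i$ and given an independent event of probability at least $1-3d/n$. By (2) and the Cauchy–Schwarz inequality,

$$E\|y(\zeta^i)\|^2\le2\sigma_{ka_i}^2,\qquad\|Ey(\zeta^i)\|\le Cn^{-1/2}\sigma_{ka_i}.\tag{20}$$

Differentiating (19) and using the mean value theorem, we obtain

$$\|\partial^\alpha(G_{S^1}-G_{S^2})\|_\infty\le C(\sigma_{ka_1}+\sigma_{ka_2})\qquad\text{for }|\alpha|\le2,\ |S^1|\le3.\tag{21}$$

This bound can be improved by using it once more. Let $|\alpha|\le1$ and $|S^1|\le2$. Taylor expansion in (19) gives

$$\partial^\alpha(G_{S^1}-G_{S^2})(u)=E\big[\{y(\zeta^2)-y(\zeta^1)\}'\nabla\partial^\alpha G_{S(\zeta)}(u)\big]+O(\sigma_{ka_1}^2+\sigma_{ka_2}^2).$$

Let $\tilde\zeta$ be an independent copy of $\zeta$. The patterns $S(\zeta)$ and $S(\tilde\zeta)$ are joined by at most $d-1$ moves between neighbors. By (21) and (14), replacing $S(\zeta)$ by $S(\tilde\zeta)$ changes the gradient above by $O(n^{-1/2})$ in $L^2$. After this replacement the expectation factorizes. By (20), both the replacement error and the factorized term are $O(n^{-1/2}(\sigma_{ka_1}+\sigma_{ka_2}))$. Thus

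$$\|\partial^\alpha(G_{S^1}-G_{S^2})\|_\infty\le C(\sigma^2_{ka_1}+\sigma^2_{ka_2}+n^{-1})\qquad\text{for }|\alpha|\le1,\ |S^1|\le2.\tag{22}$$

*Step 2: deleting one point.* Write $G_x$ for $G_S$ when $S_k=\{s(x_k)\}$ for all $k$. Put $\rho(x)=n^{-1}+\sum_k\sigma^2_{k,s(x_k)}$, so that $E\rho(X)\le C/n$ by (14).

Conditioning on $X(1)$ gives $G(u)=EG_X(u+Y)$. Since $EY=0$ and $\tilde X$ is independent of $X$,

$$\partial_iG(u)=E\,\partial_iG_X(u)+E\big[Y'\nabla\partial_i(G_X-G_{\tilde X})(u)\big]+O(n^{-1}).$$

The middle term is $O(n^{-1})$ by (21), (14) and the Cauchy–Schwarz inequality. By (22), $\|\partial_i(G_x-G_X)\|_\infty\le C\{\rho(x)+\rho(X)\}$. Consequently

$$\|\partial_i(G_x-G)\|_\infty\le C\rho(x)\qquad\forall\,1\le i\le p.\tag{23}$$

*Step 3: the function $\Psi(x)=G_x(0)$ is nearly additive.* Fix $k<l$ and the strata of all other coordinates. Write $\Psi(a,b)$ for the value of $\Psi$ when $s(x_k)=a$ and $s(x_l)=b$, and put

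$$\Psi_{kl}=\Psi(a_1,b_1)-\Psi(a_2,b_1)-\Psi(a_1,b_2)+\Psi(a_2,b_2).$$

This vanishes unless $a_1\ne a_2$ and $b_1\ne b_2$, which we now assume.

Apply (19) at $u=0$, once with $b_1$ and once with $b_2$ as the deleted stratum in coordinate $l$. In order to use the same $\zeta$ in both cases, let $\zeta_l$ be uniform on all of $[0,1]$. Let $H_j$ be the integrand of (19) for $b_j$ when $s(\zeta_l)\ne b_j$, and let $H_j=0$ otherwise. Then

$$\Psi_{kl}=\frac n{n-1}E(H_1-H_2).$$

Put $N=\|y(\zeta^1)\|+\|y(\zeta^2)\|$. We always have $|H_j|\le CN$. If $s(\zeta_l)\notin\{b_1,b_2\}$, the two patterns $S(\zeta)$ are neighbors of size 2, and (22) gives

$$|H_1-H_2|\le CN(\sigma_{lb_1}^2+\sigma_{lb_2}^2+n^{-1}).$$

With $e(a,b)=E[\|Y\|\mid s(X_k)=a,\ s(X_l)=b]$, we conclude that

$$|\Psi_{kl}|\le C(\sigma_{ka_1}+\sigma_{ka_2})(\sigma_{lb_1}^2+\sigma_{lb_2}^2+n^{-1})+\frac Cn\sum_{i,j=1}^2e(a_i,b_j).$$

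Now let $a_1,a_2,b_1,b_2$ and the other strata be independent and uniform. By (14) and $\lambda_n\ge c/n$,

$$E\Psi_{kl}^2\le Cn^{-1}(\lambda_nn^{-1}+n^{-2})+Cn^{-3}\le C\lambda_nn^{-2}.$$

On the other hand, orthogonality gives $E\Psi_{kl}^2=4\sum_{A\supseteq\{k,l\}}E\Psi_A(X)^2$, where the $\Psi_A$ are the analysis of variance components of $\Psi$. Summing over $k<l$ shows that $\sum_{|A|\ge2}E\Psi_A(X)^2\le C\lambda_nn^{-2}$.

Each component with $|A|\le1$ depends on at most one stratum index, so it is orthogonal to $Y$ by (2). Hence

$$n\|E[YG_X(0)]\|\le Cn\cdot n^{-1/2}\cdot\lambda_n^{1/2}n^{-1}\le C\lambda_n.\tag{24}$$

*Step 4: conclusion.* The sample points are exchangeable, so

$$E[WF(W)]=nE[YG_X(Y)]=nE[YG_X(0)]+nE[Y\{G_X(Y)-G_X(0)\}].$$

The first term is bounded in (24). By (23), replacing $G_X$ by $G$ in the second term costs at most

$$CnE[\|Y\|^2\rho(X)]=C(E\|Y\|^2+\lambda_n)\le C\lambda_n.\qquad\square$$
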